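# A Threshold Law for Deterministic Switch-Off Control of LTI Systems under Actuator Attacks and Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a discrete-time Linear Time Invariant (LTI) system can reject disturbances when an unknown, fixed set of actuators injects arbitrary signals and the controller may switch actuators off. The system is stabilizable, detectable, and not asymptotically stable in open loop. Let $q^\star$ be the largest number of arbitrary actuators that it can lose while staying stabilizable. We prove that every deterministic controller has $q^\star$ thresholds with the following property: if it guarantees the ultimate bound $\Delta$ under $q$ attacked actuators and disturbances eventually bounded by $\delta>0$, then $[\delta,\Delta]$ contains $q$ of the thresholds. Conversely, output feedback realizes every choice of thresholds, up to a factor that depends only on the plant. Hence, for $1\le q\le q^\star$, the best deterministic asymptotic gain over disturbance levels spanning a ratio $R$ is of order $R^{1/\lfloor q^\star/q\rfloor}$. A randomized controller attains a constant gain almost surely under $q^\star$ attacked actuators, provided the disturbances do not depend on its coins.

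## I. Introduction

In a networked control system, an intruder who gains access to the link between the controller and an actuator can replace the commands with signals of any size. Feedback through the other actuators cannot cancel an unpredictable signal, so the natural defense is to disconnect the actuator. This decision rests on measurements that are also affected by disturbances. A burst of disturbance can cause a healthy actuator to be removed, and reconnecting a suspect may give the intruder another opportunity.

Conditions for estimation under sparse attacks are given in [1]–[3]; see [4] for a recent survey. For control, Yang, Murguia, Kuijper, and Nešić [5], [6] isolate attacks with a bank of Unknown Input Observers (UIOs) and switch off the isolated actuators. Their model has no disturbances. They introduce the redundancy index $q^\star$ and treat the estimation error as a vanishing input to an Input-to-State Stable (ISS) loop [7]. Attacked channels are also excluded by adaptive switching in [8], and by moving target defenses in [9], [10]. These works give sufficient conditions for particular designs. On the negative side, disturbances can mask attacks [11], and injections can force a constrained plant out of its constraint set [12]. We know of no earlier characterization of the disturbance rejection achievable by switching actuators off.

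In this manuscript, we determine how far the control scheme of [5] can be extended to disturbed systems, whatever estimator, isolation rule, and feedback are used. The plant is stabilizable, detectable, and not asymptotically stable, and the attacked set is fixed. We require the loop to recover from transients, so the ultimate bound on the state must depend only on the eventual size of the disturbance. For deterministic controllers, $q^\star$ is then a budget that must be divided among disturbance levels:

- The achievable guarantees are described by $q^\star$ thresholds (Theorems 1 and 3). The description is tight up to a plant-dependent factor, and exact for scalar plants without measurement noise.
- The number of attacks tolerated with gain $\gamma$, integrated over the logarithm of the disturbance level, is at most $q^\star\ln\gamma$ (Corollary 1).
- One controller can be $\ell_{r_j}$-stable under $q_j$ attacks, for distinct exponents $r_1,\dots,r_L$, if and only if $\sum_jq_j\le q^\star$ (Theorems 2 and 4).
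- Convergence under all vanishing disturbances is impossible, even with one attacked actuator and arbitrarily high redundancy (Theorem 2).

None of these obstacles appears when the attacked set is known and has at most $q^\star$ elements. A stabilizing linear controller for the healthy actuators then has one gain for all levels and is $\ell_r$-stable for all $r$. Finally, we show that random idle periods restore a constant asymptotic gain against disturbances that are fixed in advance (Theorem 5). They cannot do so against disturbances that react to the controller's actions (Remark 2).

Several ingredients are borrowed. The lower bounds use a diagonal argument in the spirit of Gold [13]. The isolation rule generalizes first-in first-out paging [14], and its analysis follows the finite-switching arguments of adaptive control [15]. Changing the plant structure to expose attacks appears in [16], and using randomness to do so appears in [17].

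Section II sets up the problem, and Section III proves the lower bounds. Section IV builds an estimator and an isolation rule. Section V uses them to construct the controllers, and Section VI concludes.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $h^*$ for the conjugate transpose, $\operatorname{card}(S)$ for cardinality, and $\operatorname{col}(\cdot)$ for vertical stacking. For $r\in[1,\infty]$, $\ell_r$ is the usual sequence space. The columns of $B$ are $b_1,\dots,b_p$, and $b_J$ collects those indexed by $J$. A matrix is Schur if its eigenvalues lie in the open unit disc. Thresholds are always counted with multiplicity.

### B. System and Specifications

Consider the system

$$
x^+=Ax+\sum_{i\in J}b_i(u_i+a_i)+w,\qquad y=Cx+v, \tag{1}
$$

with state $x\in\mathbb R^n$, command $u\in\mathbb R^p$, attack $a\in\mathbb R^p$, disturbance $w$, and measurement noise $v$. The set $J(k)\subseteq\{1,\dots,p\}$ contains the actuators connected at time $k$. The attack is any sequence supported on a fixed unknown set $W$, and actuators outside $W$ are called healthy. Put $d(k):=\max\{|w(k)|,|v(k)|\}$.

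A *deterministic controller* is any sequence of maps that produce $(J(k),u(k))$ from $y(0),\dots,y(k)$. We impose no regularity or memory constraint.

**Assumption 1.** $(A,B)$ is stabilizable, $(A,C)$ is detectable, and $A$ is not Schur.

If $A$ is Schur, disconnecting every actuator removes the attack and leaves a stable system. As in [5], $q^\star$ is the largest integer such that $(A,b_J)$ is stabilizable whenever $\operatorname{card}(J)\ge p-q^\star$. Assumption 1 gives $0\le q^\star<p$.

A single injection can be arbitrarily large, so we consider asymptotic guarantees. Let $q\ge1$, $\delta>0$, and $\Delta<\infty$. A controller *meets the specification* $(q,\delta,\Delta)$ if, for $v=0$, every $x(0)$, and every attack with $\operatorname{card}(W)\le q$,

$$
|w(k)|\le\delta\ \text{ for all large }k\quad\Longrightarrow\quad\limsup_{k\to\infty}|x(k)|\le\Delta. \tag{2}
$$

It is *$(q,r)$-stable* if, under the same quantifiers, $w\in\ell_r$ implies $x\in\ell_r$. Taking $v=0$ strengthens the lower bounds. The controllers for general plants in Section V also tolerate measurement noise.

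Property (2) allows $w$ an initial transient, and the lower bounds use this freedom. The allowance is automatic for a time-invariant controller whose ultimate bound holds from every initial state of plant and controller, since one can restart the clock after the transient.

## III. Limits of Switching Off Actuators

### A. One Trajectory with Several Explanations

By the maximality of $q^\star$ and the Popov–Belevitch–Hautus (PBH) test, there are a unit vector $h\in\mathbb C^n$ and a number $\lambda$ with $|\lambda|\ge1$ such that $h^*A=\lambda h^*$ and the set

$$
S:=\{i:h^*b_i\ne0\}
$$

has at most $q^\star+1$ elements. Fix a real unit vector $f$ with $h^*f\ne0$.

Partition $S$ into possibly empty groups $W_1,\dots,W_L$. The *label* $\sigma(k)$ is the least $j$ for which $J(k)$ meets $W_j$. If $J(k)\cap S=\emptyset$, we set $\sigma(k)=L+1$. We shall perturb the plant with an amplitude determined by the labels, and decide only afterwards which perturbations were attacks.

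**Lemma 1.** *Let Assumption 1 hold. Fix a deterministic controller and a rule that computes $\alpha(k)>0$ from $\sigma(0),\dots,\sigma(k)$. There is a closed-loop trajectory with $x(0)=0$ and $v=0$ that has the following properties, where $j$ is the least label occurring infinitely often.*

*(i) If $j\le L$, the attack is supported on $W_j$. When $\sigma(k)=j$, we have $w(k)=0$, $|Ba(k)|=\alpha(k)$, and $|x(k+1)|\ge\alpha(k)$. At all other times, $a(k)=0$ and $|w(k)|=\alpha(k)$.*

*(ii) If $j=L+1$, then $a=0$, $|w(k)|=\alpha(k)$ for all $k$, and for all large $k$,*

$$
|h^*x(k+1)|^2\ge|h^*x(k)|^2+|h^*f|^2\alpha(k)^2. \tag{3}
$$

***Proof:*** Suppose that $x(0),\dots,x(k)$ are defined. The outputs $Cx(0),\dots,Cx(k)$ determine $J(k)$, $u(k)$, $\sigma(k)$, and $\alpha(k)$. Put

$$
\bar x:=Ax(k)+\sum_{i\in J(k)}b_iu_i(k).
$$

If $\sigma(k)\le L$, let $i$ be the least element of $J(k)\cap W_{\sigma(k)}$. Set $x(k+1)=\bar x\pm\alpha(k)b_i/|b_i|$, with the sign that maximizes $|x(k+1)|$. The parallelogram law gives $|x(k+1)|\ge\alpha(k)$.

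If $\sigma(k)=L+1$, set $x(k+1)=\bar x\pm\alpha(k)f$, with the sign that maximizes $|h^*x(k+1)|$. Here $h^*\bar x=\lambda h^*x(k)$, so the parallelogram law gives (3).

This defines the whole trajectory, and with it $j$. At times with $\sigma(k)=j\le L$, realize the added term as the attack $a_i(k)=\pm\alpha(k)/|b_i|$. At all other times, realize it as $w(k)$. Then (1) holds. ∎

### B. The Threshold Law

Lemma 1 shows that specifications at separated scales draw on the same redundancy. Linear programming duality turns this into a statement about all specifications at once.

**Theorem 1.** *Let Assumption 1 hold. For every deterministic controller, there are thresholds $0<\theta_1\le\dots\le\theta_{q^\star}<\infty$ such that, whenever the controller meets $(q,\delta,\Delta)$, the interval $[\delta,\Delta]$ contains at least $q$ of them.*

***Proof:*** A disturbance $w(k)=\pm\delta f$ with suitable signs gives $|x(k+1)|\ge\delta$ for all $k$. Hence every specification that is met has $\Delta\ge\delta$.

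*Step 1: disjoint intervals.* Suppose that the controller meets $(q_j,\delta_j,\Delta_j)$ for $j=1,\dots,L$, and that the intervals $[\delta_j,\Delta_j]$ are pairwise disjoint. We claim that

$$
q_1+\dots+q_L\le q^\star. \tag{4}
$$

Order the intervals decreasingly and choose any $\delta_0>\Delta_1$. Then $\delta_j\le\Delta_j<\delta_{j-1}$ for $j=1,\dots,L$. If (4) fails, we can partition $S$ so that $\operatorname{card}(W_j)\le q_j$ for each $j$. Apply Lemma 1 with

$$
\alpha(k)=\delta_{\sigma(k)-1},
$$

and let $j$ be as in that lemma.

If $j\le L$, labels below $j$ occur finitely often, and labels above $j$ carry amplitudes of at most $\delta_j$. Thus $|w(k)|\le\delta_j$ eventually, and at most $q_j$ actuators are attacked. However, $\limsup|x(k)|\ge\delta_{j-1}>\Delta_j$.

If $j=L+1$, there is no attack and $|w(k)|=\delta_L$ eventually, while (3) gives $|x(k)|\to\infty$. In both cases a specification is violated, which proves (4).

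*Step 2: finitely many specifications.* Take any finite family of specifications that are met, and write $I_j=[\delta_j,\Delta_j]$. Let $t$ range over the endpoints of these intervals, and consider the dual pair

$$
\min\Big\{\sum_t\mu_t:\ \mu\ge0,\ \sum_{t\in I_j}\mu_t\ge q_j\ \ \forall j\Big\}
=\max\Big\{\sum_jq_j\psi_j:\ \psi\ge0,\ \sum_{j:\,t\in I_j}\psi_j\le1\ \ \forall t\Big\}.
$$

Both programs are feasible. A 0/1 matrix whose ones are consecutive in each row is totally unimodular, so both have integer optimal solutions [18, Ch. 19].

Two intersecting intervals both contain an endpoint of one of them. An integer feasible $\psi$ therefore selects pairwise disjoint intervals, and (4) bounds the common value by $q^\star$. An integer optimal $\mu$ places at most $q^\star$ thresholds, with at least $q_j$ in each $I_j$. Any remaining thresholds can be placed arbitrarily.

*Step 3: all specifications.* For each specification that is met, the vectors in the compact space $[0,\infty]^{q^\star}$ with at least $q$ coordinates in $[\delta,\Delta]$ form a closed set. By Step 2, these sets have the finite intersection property, so they have a common point. Coordinates equal to $0$ or $\infty$ lie in none of the intervals and can be replaced by $1$. Sorting the coordinates completes the proof. ∎

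For $\gamma\ge1$, let $\kappa_\gamma(\delta)$ be the largest $q$ for which the controller meets $(q,\delta,\gamma\delta)$, or zero if there is none. This function is measurable because, for each $q$, the worst-case ultimate bound is monotone in $\delta$. It obeys a constraint that resembles Bode's sensitivity integral, with amplitude in place of frequency.

**Corollary 1.** *Under Assumption 1, every deterministic controller satisfies*

$$
\int_0^\infty\kappa_\gamma(\delta)\,\frac{d\delta}{\delta}\le q^\star\ln\gamma\qquad\text{for all }\gamma\ge1. \tag{5}
$$

*Moreover, let $1\le q\le q^\star$, $\underline\delta>0$, and $R\ge1$. If the controller meets $(q,\delta,\gamma\delta)$ for all $\delta\in[\underline\delta,R\underline\delta]$, then*

$$
\gamma\ge R^{1/\lfloor q^\star/q\rfloor}. \tag{6}
$$

***Proof:*** By Theorem 1, $\kappa_\gamma(\delta)$ is at most the number of indices $s$ with $\delta\in[\theta_s/\gamma,\theta_s]$. Each index contributes $\ln\gamma$ to the integral, which gives (5).

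Let $L=\lfloor q^\star/q\rfloor$. If $\gamma<R^{1/L}$, the levels $\delta=\underline\delta R^{j/L}$, $j=0,\dots,L$, give $L+1$ disjoint intervals $[\delta,\gamma\delta]$. These would contain $(L+1)q>q^\star$ thresholds. ∎

**Example 1:** The plant controlled in [5, Example 5] has

$$
A=\begin{bmatrix}1.5&0&0.1\\0.2&0.7&0\\1&0&0.3\end{bmatrix},\qquad
B=\begin{bmatrix}1&1&1\\0&1&0\\0&0&1\end{bmatrix},\qquad
C=\begin{bmatrix}1&2&0\\2&1&3\end{bmatrix}.
$$

Its only unstable eigenvalue is $\lambda=0.9+\sqrt{0.46}$, with left eigenvector $(1,0,\lambda-1.5)$. The product of this vector with $B$ is $(1,1,\lambda-0.5)$, so $q^\star=2$. Over six decades of disturbance levels, every deterministic controller has gain at least $10^3$ under one attacked actuator, and at least $10^6$ under two. The same holds if the whole state is measured.

### C. Vanishing and Summable Disturbances

With time-varying amplitudes, Lemma 1 also limits guarantees that prescribe no gain.

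**Theorem 2.** *Let Assumption 1 hold, and fix a deterministic controller.*

*(a) For every $\epsilon>0$, there is a trajectory with $x(0)=0$, $v=0$, $\operatorname{card}(W)\le1$, and $|w(k)|,|Ba(k)|\le\epsilon$ for all $k$, along which $w(k)\to0$ but $x(k)\not\to0$.*

*(b) If the controller is $(q_j,r_j)$-stable for distinct $r_1,\dots,r_L\in[1,\infty]$, then $\sum_jq_j\le q^\star$.*

***Proof:*** (a) Partition $S$ into singletons. Apply Lemma 1 with $\alpha(k)=\epsilon2^{-k}$ when $\sigma(k)=L+1$, and otherwise with

$$
\alpha(k)=\frac{\epsilon}{1+\operatorname{card}\{t<k:\sigma(t)<\sigma(k)\}}.
$$

Suppose that $j\le L$. Labels below $j$ occur finitely often, so the amplitude at label $j$ is eventually a positive constant, and $x\not\to0$. Label $j$ occurs infinitely often, so the amplitudes at higher labels tend to zero, and $w\to0$. If $j=L+1$, then $w\to0$, while $|h^*x(k)|$ is eventually strictly increasing by (3).

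(b) Order the exponents so that $r_1>\dots>r_L$. If $\sum_jq_j>q^\star$, partition $S$ with $\operatorname{card}(W_j)\le q_j$. At the $t$-th occurrence of a label $l\le L$, use the amplitude $t^{-1/r_l}$ if $r_l<\infty$, and $t$ if $r_l=\infty$. This sequence is not in $\ell_{r_l}$, but it is in $\ell_r$ for every $r>r_l$. At the $t$-th occurrence of label $L+1$, use $t^{-2/r_L}$, read as $1$ if $r_L=\infty$. This sequence is in $\ell_{r_L}$.

If $j\le L$, Lemma 1 gives $w\in\ell_{r_j}$ and $x\notin\ell_{r_j}$, with at most $q_j$ attacked actuators. If $j=L+1$, then $w\in\ell_{r_L}$. In this case, (3) gives $x\not\to0$, and it gives $|x|\to\infty$ if $r_L=\infty$. Thus $x\notin\ell_{r_L}$. Both cases contradict the hypothesis. ∎

**Remark 1.** If $A$ has no eigenvalue on the unit circle, vanishing measurement noise can replace the disturbance in (a). The equation $\chi^+=A\chi+w$ then has a solution $\chi\to0$, obtained by solving forward on the stable subspace and backward on the unstable one. The trajectory $x-\chi$, which starts at $-\chi(0)$, has the same outputs and the same attack, no disturbance, and noise $v=C\chi\to0$. It does not converge to zero.

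**Remark 2.** Randomization does not help against disturbances that react to the controller. Suppose that the guarantees must hold almost surely for every rule that computes $(a(k),w(k))$ from the values of $(x,u,J)$ up to time $k$. For each fixed $j$, the last paragraph of the proof of Lemma 1 defines such a rule. All $L+1$ rules produce the same random trajectory. For some $j$, there is positive probability that $j$ is the least label occurring infinitely often. Hence Theorem 1, Corollary 1, and Theorem 2(b) remain valid, and the failure in Theorem 2(a) occurs with positive probability.

## IV. Estimation and Isolation of Actuator Attacks

From now on, Assumption 1 holds and $q^\star\ge1$. We need neither UIOs nor the assumption in [5] of stabilizability under arbitrary switching. Instead, we connect one actuator at a time and observe the plant while all actuators are off. All constants, including those in $O(\cdot)$, depend only on $(A,B,C)$.

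### A. Estimator and Residuals

Choose an invertible real matrix $\operatorname{col}(P,Q)$ with $PA=A_uP$ and $QA=A_sQ$, where $A_s$ is Schur and all eigenvalues of $A_u$ have modulus at least one. Let $\mathcal O=\operatorname{col}(C,CA,\dots,CA^{n-1})$. Detectability gives $\ker\mathcal O\subseteq\ker P$, so $P=M\mathcal O$ for some matrix $M$.

Choose $\tau\ge n$ such that distinct eigenvalues of $A_u$ have distinct $\tau$-th powers. This is the classical condition for non-pathological sampling, and every sufficiently large prime satisfies it.

*Slot* $t$ consists of the times $t\tau,\dots,(t+1)\tau-1$. Either the slot is *idle*, with nothing connected, or one actuator $i$ is connected at time $t\tau$ only. Put $z_t=Px(t\tau)$, $F=A_u^\tau$, and $g_i=A_u^{\tau-1}Pb_i$. Then

$$
z_{t+1}=Fz_t+g_i\big(u_i(t\tau)+a_i(t\tau)\big)+\bar w_t,\qquad
\bar w_t:=\sum_{s=0}^{\tau-1}A_u^{\tau-1-s}Pw(t\tau+s).
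$$

Here and below, terms containing $g_i$ are omitted in idle slots. At time $(t+1)\tau$, the controller computes

$$
\hat z_{t+1}:=A_u^{\tau-1}M\operatorname{col}\big(y(t\tau+1),\dots,y(t\tau+n)\big).
$$

No actuator acts at times $t\tau+1,\dots,(t+1)\tau-1$. Both $\hat z_{t+1}$ and $z_{t+1}$ therefore equal $A_u^{\tau-1}Px(t\tau+1)$ plus fixed linear functions of $(w,v)$ on $[t\tau,(t+1)\tau]$. Hence $e_{t+1}:=\hat z_{t+1}-z_{t+1}$ is such a function too. For $t\ge1$, the computable residual

$$
\xi_t:=\hat z_{t+1}-F\hat z_t-g_iu_i(t\tau) \tag{7}
$$

satisfies

$$
\xi_t=g_ia_i(t\tau)+\eta_t,\qquad \eta_t:=\bar w_t+e_{t+1}-Fe_t. \tag{8}
$$

The sequence $\eta$ depends only on $(w,v)$. It is unaffected by $x(0)$, the attack, and the controller's decisions.

### B. Rounds

Slot $0$ is idle. *Round* $\nu\ge1$ consists of the $2np$ slots starting at $t_\nu:=1+2np(\nu-1)$. At its start, the controller chooses a set $\hat W_\nu$ of at most $q^\star$ isolated actuators. It also declares one half of the round active and leaves the other half idle. The deterministic controllers always take the first half as active.

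The active half is divided into $p$ blocks of $n$ consecutive slots. Block $i$ uses actuator $i$ if $i\notin\hat W_\nu$ and $g_i\ne0$, and is idle otherwise.

**Lemma 2.** *For each choice of $\hat W_\nu$ and of the active half, there are commands, linear in $\hat z_{t_\nu}$, that steer $\zeta^+=F\zeta+g_iu_i$ from $\hat z_{t_\nu}$ to zero by the end of the round.*

***Proof:*** Let $\phi^*$ be a left eigenvector of $F$. Its eigenvalue is $\mu^\tau$ for some eigenvalue $\mu$ of $A_u$, and

$$
F-\mu^\tau I=(A_u-\mu I)\prod_{\omega^\tau=1,\ \omega\ne1}(A_u-\omega\mu I).
$$

The product over $\omega$ is invertible by the choice of $\tau$, so $\phi^*A_u=\mu\phi^*$. Thus $\phi^*P$ is a left eigenvector of $A$ with $|\mu|\ge1$. By the definition of $q^\star$, some $i\notin\hat W_\nu$ has $\phi^*g_i=\mu^{\tau-1}\phi^*Pb_i\ne0$.

By the PBH test, the reachable subspaces $\mathcal R_i$ of the pairs $(F,g_i)$, $i\notin\hat W_\nu$, span the whole space. Block $i$ can add any vector of $F^m\mathcal R_i$ to the final state, where $m$ is the number of slots of the round that follow the block. Since $F$ is invertible and $\mathcal R_i$ is $F$-invariant, $F^m\mathcal R_i=\mathcal R_i$. The map from the commands to the final state is therefore onto, and a right inverse gives the commands. ∎

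We use these commands in every round. The proof also shows that every round has a non-idle slot. Let $\rho_\nu$ be the largest $|\xi_t|$ over the non-idle slots of round $\nu$. The *suspect* $i_\nu\notin\hat W_\nu$ is the actuator used in the first such slot that attains $\rho_\nu$.

Let $\bar\eta_\nu$ be the largest $|\eta_t|$ over all slots of the round, and let $D_\nu$ be the largest $d(k)$ on $[(t_\nu-1)\tau,t_{\nu+1}\tau]$. By (8), there is a constant $c_1>0$ such that

$$
\bar\eta_\nu\le c_1D_\nu,\qquad\text{and}\qquad i_\nu\notin W\ \Longrightarrow\ \rho_\nu\le\bar\eta_\nu. \tag{9}
$$

Each time belongs to at most two of the windows that define $D_\nu$. Hence $\limsup D_\nu=\limsup d(k)$, and $d\in\ell_r$ implies $D\in\ell_r$.

**Lemma 3.** *There is a constant $c_2$ such that, for every attack and all choices of the sets $\hat W_\nu$ and the active halves,*

$$
\limsup_{k\to\infty}|x(k)|\le c_2\Big(\limsup_{\nu\to\infty}\rho_\nu+\limsup_{k\to\infty}d(k)\Big).
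$$

*Moreover, if $\rho\in\ell_r$ and $d\in\ell_r$, then $x\in\ell_r$.*

***Proof:*** Put $\beta_\nu=\rho_\nu+D_\nu$. Every residual of round $\nu$ is $O(\beta_\nu)$. By (7) and Lemma 2, $\hat z_{t_{\nu+1}}$ is a fixed linear function of these residuals, so it is $O(\beta_\nu)$ as well.

Lemma 2 involves finitely many gain matrices. In round $\nu\ge2$, the commands are thus $O(\beta_{\nu-1})$, and $\hat z_t$ and $z_t=\hat z_t-e_t$ are $O(\beta_{\nu-1}+\beta_\nu)$. By (8), each attack value that reaches the plant satisfies $|g_i||a_i|\le\rho_\nu+\bar\eta_\nu$ with $g_i\ne0$, so it is $O(\beta_\nu)$.

Consequently, $x^+-Ax$ and $Px$ are $O(\beta_{\nu-1}+\beta_\nu)$ throughout round $\nu$. The remaining coordinates satisfy $Qx^+=A_sQx+Q(x^+-Ax)$. Since $A_s$ is Schur, this system has a summable impulse response, and both claims follow. ∎

### C. An Ordered List of Isolated Actuators

A *list* has positions $1,2,\dots$ up to its length, all initially empty. To *insert* an unlisted actuator at position $s$, we discard the content of position $1$, move the contents of positions $2,\dots,s$ down by one, and write the actuator at position $s$. The highest position is called the top.

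**Lemma 4.** *Let $q,m\ge1$ and $\operatorname{card}(W)\le q$, and let the list have length at least $m+q-1$. Suppose that, from some time on, only members of $W$ are inserted at positions $m$ or higher. Then, from that time on, at most $q$ insertions occur at positions $m+q-1$ or higher.*

***Proof:*** Let $i\in W$ be inserted at such a position after that time. While $i$ is at position $m$ or higher, it can be displaced only by an insertion at or above its position, which must be of another member of $W$. That member then lies above $i$. Insertions preserve relative order and discard only position $1$, so this member stays listed as long as $i$ does and cannot be inserted again meanwhile.

Thus $i$ is displaced at most $q-1$ times. It never falls below position $m$ and never leaves the list. Each member of $W$ therefore accounts for at most one of the insertions in question. ∎

Taking $m=1$ gives a special case that we use twice:

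**(F)** Suppose that a list has length at least $\operatorname{card}(W)$ and that all insertions are at the top. If healthy actuators are inserted finitely often, then there are finitely many insertions in total.

## V. Control

### A. Deterministic Switching

Fix thresholds $0\le\theta_1\le\dots\le\theta_{q^\star}$. Keep a list of length $q^\star$, and let $\hat W_\nu$ be its content. After round $\nu$, insert $i_\nu$ at the highest position $s$ with

$$
\rho_\nu>c_1\theta_s, \tag{10}
$$

if there is one. This rule gives the converse of Theorem 1.

**Theorem 3.** *Let Assumption 1 hold and $q^\star\ge1$. There is a constant $c$, depending only on $(A,B,C)$, such that every choice of thresholds admits a deterministic controller with the following property. Suppose that $q\ge1$, $\operatorname{card}(W)\le q$, $d(k)\le\delta$ for all large $k$, and $[\delta,\Delta]$ contains at least $q$ thresholds. Then, for every $x(0)$,*

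$$
\limsup_{k\to\infty}|x(k)|\le c\Delta.
$$

*If $n=1$ and $v=0$, one can take $c=1$.*

***Proof:*** Use rule (10). Let $m$ be the least index with $\theta_m\ge\delta$. Then $m+q-1\le q^\star$ and $\theta_{m+q-1}\le\Delta$. By (9), in all late rounds a healthy suspect has $\rho_\nu\le c_1\delta\le c_1\theta_m$, so it is not inserted at position $m$ or higher. By Lemma 4, only finitely many rounds have $\rho_\nu>c_1\theta_{m+q-1}$. Lemma 3 gives the claim with $c=c_2(c_1+1)$.

Now let $n=1$ and $v=0$. The output determines the state, and exactly $q^\star+1$ of the $b_i$ are nonzero. At every time, connect one unlisted actuator $i$ with $b_i\ne0$ and apply $u_i=-Ax/b_i$, so that $x^+=b_ia_i+w$. Then insert $i$ at the highest position $s$ with $|x^+|>\theta_s$, if there is one. At late times, a healthy $i$ gives $|x^+|\le\delta\le\theta_m$. By Lemma 4, $|x^+|>\theta_{m+q-1}$ occurs finitely often. ∎

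For scalar plants, Theorems 1 and 3 thus determine exactly which families of specifications one deterministic controller can meet. For general plants, they show that Corollary 1 is tight up to the factor $c$.

**Corollary 2.** *Under the hypotheses of Theorem 3, for each $\gamma\ge c$, some deterministic controller makes the integral in (5) at least $q^\star\ln(\gamma/c)$. For $1\le q\le q^\star$, $\underline\delta>0$, and $R\ge1$, some deterministic controller meets $(q,\delta,\gamma\delta)$ for all $\delta\in[\underline\delta,R\underline\delta]$ with*

$$
\gamma=c\,R^{1/\lfloor q^\star/q\rfloor}.
$$

*In particular, (5) and (6) are attained with equality when $n=1$.*

***Proof:*** If all thresholds equal $1$, the controller meets $(q^\star,\delta,\gamma\delta)$ for all $\delta\in[c/\gamma,1]$. This gives the first claim. For the second, let $L=\lfloor q^\star/q\rfloor$. Place $q$ thresholds at each point $\underline\delta R^{j/L}$, $j=1,\dots,L$, and the rest anywhere. For every $\delta\in[\underline\delta,R\underline\delta]$, the interval $[\delta,R^{1/L}\delta]$ contains one of these points. ∎

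The converse of Theorem 2(b) uses one list for each exponent and loses no constant.

**Theorem 4.** *Let Assumption 1 hold. Let $r_1,\dots,r_L\in[1,\infty]$, and let $q_1,\dots,q_L$ be positive integers with $\sum_jq_j\le q^\star$. There is a deterministic controller such that, for every $j$ and every $x(0)$, the conditions $\operatorname{card}(W)\le q_j$ and $d\in\ell_{r_j}$ imply $x\in\ell_{r_j}$.*

***Proof:*** Keep $L$ lists of lengths $q_1,\dots,q_L$, and let $\hat W_\nu$ be the union of their contents. Let $E_{j,i}(\nu)$ be the $\ell_{r_j}$ norm of the finite sequence $(\rho_\mu:\mu\le\nu,\ i_\mu=i)$, with value zero for the empty sequence. After round $\nu$, insert $i_\nu$ at the top of each list $j$ for which the integer part of $E_{j,i_\nu}$ has just increased.

Suppose that $\operatorname{card}(W)\le q_j$ and $d\in\ell_{r_j}$. By (9), $E_{j,i}$ is bounded for healthy $i$, so healthy actuators enter list $j$ finitely often. By (F), list $j$ receives finitely many insertions. Hence $E_{j,i}$ is bounded for every $i$, which means that $\rho\in\ell_{r_j}$. Lemma 3 completes the proof. ∎

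### B. Randomized Switching

The disturbance in Lemma 1 is timed to coincide with the use of particular actuators. A disturbance fixed in advance cannot keep doing this if the timing is random.

Choose the active half of each round by an independent fair coin, and let $\pi_\nu$ be the largest $|\xi_t|$ over the other half. By (8), $\pi_\nu$ is a sample of the disturbance that no attack can influence. For $m\in\mathbb Z$, define the counts

$$
N_m(\nu):=\operatorname{card}\{\mu\le\nu:\pi_\mu>2^m\},\qquad
H_{m,i}(\nu):=\operatorname{card}\{\mu\le\nu:i_\mu=i,\ \rho_\mu>2^m\}.
$$

Keep one list of length $q^\star$, and let $\hat W_\nu$ be its content. After round $\nu$, insert $i_\nu$ at the top if some $m$ satisfies

$$
\rho_\nu>2^m\qquad\text{and}\qquad H_{m,i_\nu}(\nu)>4N_m(\nu)+|m|. \tag{11}
$$

Only the values $|m|<\nu$ need to be checked.

**Theorem 5.** *Let Assumption 1 hold and $q^\star\ge1$, and consider the controller defined by (11). There is a constant $c'$, depending only on $(A,B,C)$, with the following property. For each pair of sequences $(w,v)$ fixed in advance, with probability one,*

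$$
\limsup_{k\to\infty}|x(k)|\le c'\limsup_{k\to\infty}d(k)
$$

*holds simultaneously for all $x(0)$ and all attacks with $\operatorname{card}(W)\le q^\star$. In particular, the attacker may know all the coins.*

***Proof:*** The sequence $\eta$ is not random. For each $m$, let $\nu_{m,1}<\nu_{m,2}<\cdots$ be the rounds with $\bar\eta_\nu>2^m$. In such a round, the event $\pi_\nu>2^m$ depends only on the coin of that round and has probability at least $1/2$.

Call $(m,l)$ *bad* if $\nu_{m,l}$ exists, $l>|m|$, and $N_m(\nu_{m,l})<l/4$. By Hoeffding's inequality [19], a sum of $l$ independent variables with values in $[0,1]$ falls at least $l/4$ below its mean with probability at most $\exp(-l/8)$. The expected number of bad pairs is therefore at most

$$
\sum_{l\ge1}(2l-1)\exp(-l/8)<\infty.
$$

Thus there are finitely many bad pairs almost surely. This event involves neither $x(0)$ nor the attack. Fix an outcome in it, any $x(0)$, and any attack with $\operatorname{card}(W)\le q^\star$.

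Suppose that a healthy $i_\nu$ is inserted because (11) holds for $m$. By (9), every round counted by $H_{m,i_\nu}(\nu)$, including round $\nu$, has $\bar\eta>2^m$. Hence $\nu=\nu_{m,l}$ for some $l$, and

$$
l\ge H_{m,i_\nu}(\nu)>4N_m(\nu)+|m|.
$$

So $(m,l)$ is bad. Different rounds give different pairs, so healthy actuators are inserted finitely often. By (F), there are finitely many insertions in total.

Let $\delta=\limsup d(k)$, which we may assume finite, and take any $m$ with $2^m>c_1\delta$. Since $\pi_\nu\le\bar\eta_\nu\le c_1D_\nu$, the count $N_m$ is bounded. If $\rho_\nu>2^m$ held infinitely often, some $H_{m,i}$ would be unbounded, and (11) would cause infinitely many insertions. Hence $\limsup\rho_\nu\le2^m$. Taking the infimum over such $m$ gives $\limsup\rho_\nu\le2c_1\delta$, including when $\delta=0$. Lemma 3 gives the result with $c'=c_2(2c_1+1)$. ∎

**Example 2:** Consider again the plant of Example 1, for which $q^\star=2$. Under one attacked actuator, a deterministic controller can be stable in any two of $\ell_1$, $\ell_2$, and $\ell_\infty$, but not in all three. Under two attacked actuators, it can be stable in any one of these spaces, but not in two. No deterministic controller gives $x\to0$ for all vanishing disturbances under one attacked actuator. The controller of Theorem 5 gives $x\to0$ almost surely under two attacked actuators, for each vanishing $(w,v)$ fixed in advance.

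## VI. Conclusion

For stabilizable and detectable LTI systems that are not asymptotically stable, and attacks on a fixed set of actuators, we have characterized the ultimate bounds that deterministic switch-off controllers can guarantee after a disturbance transient. Up to a plant-dependent factor, such a controller amounts to a choice of $q^\star$ thresholds, and each tolerated attack uses one threshold between the disturbance level and the ultimate bound. Better observers or additional sensors cannot remove this limit, since it persists when the state is measured exactly. Random idle periods remove it when the disturbances are fixed in advance.

Our controllers are built to show what is attainable. Their constants have not been optimized and can grow exponentially with the length of a round. Finding the best factor in Theorem 3 for $n>1$ remains open.
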